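# A short convergence proof for the simultaneous and semi-alternating projection algorithms for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Jiang proposed four projection algorithms for the split equality problem in real Hilbert spaces. They proved contraction inequalities and weak convergence when the problem is consistent and the relaxation parameter lies in $(0,2)$. We give one short, self-contained proof of all four theorems under the same assumptions. The projected corrector is obtained from the unprojected one by adding a normal vector and projecting. The cost of this operation is bounded by the term that is normally discarded in the analysis of the unprojected corrector. One further identity controls both residuals, and no monotone operator theory is needed.

**MSC:** 47J25; 65K15; 90C25

**Keywords:** split equality problem; projection and contraction method; semi-alternating projection algorithm; weak convergence

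## 1 Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. Moudafi's split equality problem (SEP) [1] asks for a point of

$$\Gamma=\{(x,y)\in C\times Q: Ax=By\}. \tag{1}$$

We suppose throughout that $\Gamma\neq\emptyset$. Couplings of this kind occur in domain decomposition, games and radiation therapy [2, 3].

The basic method, due to Byrne and Moudafi [4], is

$$\begin{cases}x^{k+1}=P_C\big(x^k-\beta_kA^*(Ax^k-By^k)\big),\\ y^{k+1}=P_Q\big(y^k-\beta_kB^*(By^k-Ax^k)\big).\end{cases} \tag{2}$$

Its admissible stepsizes depend on $\|A\|$ and $\|B\|$. Dong and He [5] and Chuang and Du [6] avoided these norms by using (2) as a predictor, choosing $\beta_k$ by a line search, and adding a correction step. Dong and Jiang [7] enlarged the correction stepsize. They combined a simultaneous or semi-alternating predictor with an unprojected corrector (I) or a projected corrector (II). Their main results, Theorems 3.1–3.4 of [7], give a contraction inequality and weak convergence for each combination. The proofs take six lemmas and a separate calculation for each algorithm.

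The two correctors come from the projection and contraction methods of He [8] and Sun [9]. They were studied together, for variational inequalities, in [10–13], and the form of the contraction inequalities comes from that work. We know two compact analyses close to the present one. Dong, Gibali and Jiang [14], following Cai, Gu and He [13], treat a corrector of type (II) by expanding the distance, splitting a cross term and completing a square. Giselsson [15] treats correctors of type (I) as relaxed projections onto separating half-spaces. Both bound the correction stepsize separately and identify the limit through maximal monotonicity.

In this article we deduce the inequality for (II) from the calculation for (I). If $n$ is the normal vector produced by the predictor and $t$ is the correction stepsize, then

$$z_{\rm II}=P_{C\times Q}(z_{\rm I}+tn).$$

The exact formula for $\|z_{\rm I}-z^*\|^2$, with $z^*\in\Gamma$, contains a nonpositive term involving $n$. We keep this term, and it cancels the cost of passing from $z_{\rm I}$ to $z_{\rm II}$. The two predictors differ only in the choice of a bounded linear operator in the line search, so a single proof covers all four algorithms.

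Section 2 fixes the notation. Section 3 states the algorithms, gives the proof and compares it with earlier arguments. Section 4 treats the split feasibility problem, and Section 5 shows by an example that the retained term is needed.

## 2 Preliminaries

Give $H=H_1\times H_2$ the product inner product, and put

$$S=C\times Q,\qquad K(x,y)=Ax-By,$$
$$F(x,y)=A^*(Ax-By),\qquad G(x,y)=B^*(By-Ax).$$

Then

$$\Gamma=S\cap\ker K,\qquad P_S(x,y)=(P_Cx,P_Qy),\qquad K^*K(x,y)=\big(F(x,y),G(x,y)\big). \tag{3}$$

We use the weak sequential compactness of bounded sets in $H$ and the following textbook fact [16].

**Lemma 2.1** *For $a\in H$ and $p\in S$,*

$$\langle a-P_Sa,\;p-P_Sa\rangle\le0. \tag{4}$$

*Moreover, $S$ contains the weak limit of every weakly convergent sequence in $S$.*

*Proof* The function $\tau\mapsto\|a-P_Sa-\tau(p-P_Sa)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there is nonnegative, which is (4). If $p^j\in S$ converges weakly to $a$, then (4) with $p=p^j$ gives $\|a-P_Sa\|^2\le0$ in the limit. □

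## 3 Main results

### 3.1 The algorithms

The four methods of [7] can be written together as follows.

**Algorithm 3.1** Fix $\sigma_0>0$, $\alpha,\theta,\mu\in(0,1)$, $\gamma\in(0,2)$ and $z^0\in H$. Choose either the simultaneous or the semi-alternating predictor. Given $z^k=(x^k,y^k)$ and a trial value $\beta>0$, let

$$\begin{cases}u=P_C\big(x^k-\beta F(x^k,y^k)\big),\\ v=P_Q\big(y^k-\beta G(\xi,y^k)\big),\end{cases}\qquad \xi=\begin{cases}x^k&\text{(simultaneous)},\\ u&\text{(semi-alternating)}.\end{cases} \tag{5}$$

Write $w=(u,v)$ and $g=(F(x^k,y^k),G(\xi,y^k))$, so that $w=P_S(z^k-\beta g)$. Let $\beta_k$ be the first of $\sigma_k,\sigma_k\alpha,\sigma_k\alpha^2,\dots$ for which

$$\beta\|g-K^*Kw\|\le\theta\|z^k-w\|, \tag{6}$$

and let $w^k,g^k$ be the corresponding vectors. Set

$$d^k=z^k-w^k-\beta_k(g^k-K^*Kw^k),\qquad \rho_k=\frac{\langle d^k,z^k-w^k\rangle+\beta_k\|Kw^k\|^2}{\|d^k\|^2}, \tag{7}$$

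with $\rho_k=1$ if $d^k=0$. Take as $z^{k+1}$ one of

$$z_{\rm I}^{k+1}=z^k-\gamma\rho_kd^k,\qquad z_{\rm II}^{k+1}=P_S\big(z^k-\gamma\rho_k\beta_kK^*Kw^k\big). \tag{8}$$

Put $\sigma_{k+1}=\sigma_0$ if $\beta_k\|K^*K(z^k-z^{k+1})\|\le\mu\|z^k-z^{k+1}\|$, and $\sigma_{k+1}=\beta_k$ otherwise.

**Remark 3.1** By (3), the simultaneous predictor gives Algorithms 3.1(I) and (II) of [7], and the semi-alternating predictor gives Algorithms 3.2(I) and (II). Our $d^k$ is the pair $(c_k,d_k)$ of [7], and our $\mu$ is their constant $\rho$. Three details have been made precise.

(i) The algorithms in [7] are printed with $\gamma\in[0,2)$, but the proofs there assume $\gamma\in(0,2)$. This is necessary, since corrector (I) does not move when $\gamma=0$.

(ii) The last instruction updates the initial trial value for the next iteration, so we index it by $k+1$.

(iii) The quotient in (7) is undefined when $d^k=0$, and we have assigned it a value. In that case (6) and (12) below show that $z^k=w^k\in\Gamma$.

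### 3.2 Convergence

**Lemma 3.1** *The search (6) terminates, and $\underline\beta:=\inf_k\beta_k>0$.*

*Proof* For every trial value we have $g-K^*Kw=M(z^k-w)$. Here $M=K^*K$ for the simultaneous predictor, and $M(a,b)=(A^*(Aa-Bb),B^*Bb)$ for the semi-alternating one. Fix $L>\|M\|$. Every $\beta\le\theta/L$ satisfies (6), so the search terminates with $\beta_k\ge\min\{\sigma_k,\alpha\theta/L\}$. Since $\sigma_{k+1}\in\{\sigma_0,\beta_k\}$, induction gives $\beta_k\ge\min\{\sigma_0,\alpha\theta/L\}$. □

**Theorem 3.1** *Suppose that $\Gamma\ne\emptyset$, and run Algorithm 3.1 with either predictor and either corrector. For all $z^*\in\Gamma$ and $k\ge0$,*

$$\|z_{\rm I}^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\gamma(2-\gamma)\rho_k^2\|d^k\|^2, \tag{9}$$

$$\|z_{\rm II}^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\gamma(2-\gamma)\rho_k^2\|d^k\|^2-\|z_{\rm I}^{k+1}-z_{\rm II}^{k+1}\|^2. \tag{10}$$

*The sequence $(z^k)$ converges weakly to a point of $\Gamma$.*

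These are Theorems 3.1–3.4 of [7]. Inequality (9) is (41) and (69) there, and (10) is (47) and (74).

*Proof* Fix $z^*\in\Gamma$ and omit the iteration index. Put

$$t=\gamma\rho,\qquad n=z-\beta g-w,\qquad s=\langle n,w-z^*\rangle.$$

By (4) and (7),

$$\langle n,p-w\rangle\le0\quad(p\in S),\qquad d=n+\beta K^*Kw. \tag{11}$$

Hence $s\ge0$ and, because $Kz^*=0$,

$$\langle d,w-z^*\rangle=s+\beta\|Kw\|^2. \tag{12}$$

In particular, $d=0$ forces $Kw=0$. Thus $\rho\|d\|^2=\langle d,z-w\rangle+\beta\|Kw\|^2$ in all cases. The search (6) says that $\|z-w-d\|\le\theta\|z-w\|$, so

$$\begin{aligned}\rho^2\|d\|^2\ge(2\rho-1)\|d\|^2&=\|z-w\|^2-\|z-w-d\|^2+2\beta\|Kw\|^2\\&\ge(1-\theta^2)\|z-w\|^2+2\beta\|Kw\|^2.\end{aligned} \tag{13}$$

This also shows that $\rho\ge\frac12$, so $t>0$.

*Contraction.* By (12), $\langle d,z-z^*\rangle=\rho\|d\|^2+s$. Expanding $\|z-td-z^*\|^2$ gives

$$\|z_{\rm I}-z^*\|^2+2ts=\|z-z^*\|^2-\gamma(2-\gamma)\rho^2\|d\|^2, \tag{14}$$

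which proves (9). By (8) and (11), $z_{\rm II}=P_S(z_{\rm I}+tn)$. Applying (4) with $p=z^*$, and then (11) with $p=z_{\rm II}$, we get

$$\begin{aligned}\|z_{\rm II}-z^*\|^2+\|z_{\rm I}-z_{\rm II}\|^2-\|z_{\rm I}-z^*\|^2&=2\langle z_{\rm I}-z_{\rm II},z^*-z_{\rm II}\rangle\\&\le2t\langle n,z_{\rm II}-z^*\rangle\le2ts.\end{aligned} \tag{15}$$

The sum of (14) and (15) is (10).

*Convergence.* By (9) and (10), $\|z^k-z^*\|$ is nonincreasing for each $z^*\in\Gamma$, and $\rho_k\|d^k\|\to0$. Then (13) and Lemma 3.1 give $z^k-w^k\to0$ and $Kw^k\to0$. Since $w^k\in S$, every weak sequential cluster point of $(z^k)$ lies in $S\cap\ker K=\Gamma$.

We finish with Opial's argument [17]. If $a$ and $b$ are two such cluster points, then

$$2\langle z^k,a-b\rangle=\|z^k-b\|^2-\|z^k-a\|^2+\|a\|^2-\|b\|^2$$

converges. Passing to the two subsequences gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, so $a=b$. The bounded sequence $(z^k)$ therefore has exactly one weak sequential cluster point and converges weakly to it. □

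**Remark 3.2** The proof is shorter than the earlier ones for the following reasons.

(i) Corrector (II) needs only the single display (15). This replaces (48)–(53) and (75)–(81) of [7], and the corresponding calculation (30)–(35) of [14]. We have not found the cancellation between (14) and (15) in the literature, although the resulting inequalities are known.

(ii) The arguments in [7] and [14] estimate the numerator and the denominator of $\rho_k$ separately, and then return to the residuals. Display (13) bounds the residuals directly. The polarization identity in it is a known way to prove $\rho_k\ge\frac12$; see [10, 13] and, for an unconstrained version, [18, Lemma 3.2]. Combining it with $\rho^2\ge2\rho-1$ makes further estimates unnecessary.

(iii) After Lemma 3.1, the proof never uses the formula for $g$. The semi-alternating analysis in Section 3.2 of [7] is therefore not needed.

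(iv) The predictors lie in $S$, so weak closedness of $S$ replaces the appeal to maximal monotonicity. This step relies on the special form $\Gamma=S\cap\ker K$, which is not available for the more general problems of [14, 15].

**Remark 3.3** The corrector may be chosen afresh at every iteration, without any change in the proof. Summing (9) or (10) and using (13) also gives

$$\sum_{k=0}^\infty\Big[(1-\theta^2)\|z^k-w^k\|^2+2\underline\beta\|Kw^k\|^2\Big]\le\frac{\operatorname{dist}(z^0,\Gamma)^2}{\gamma(2-\gamma)}.$$

The estimates in [7] give the smaller coefficients $(1-\theta)^2/(1+\theta^2)$ and $(1-\theta)\underline\beta/(1+\theta^2)$ in place of $1-\theta^2$ and $2\underline\beta$.

## 4 Applications

The split feasibility problem (SFP) of Censor and Elfving [19] seeks $x\in C$ with $Ax\in Q$. It is the case $H_3=H_2$, $B=I$ of (1). The following statement contains Theorem 4.1 of [7].

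**Theorem 4.1** *Suppose that the SFP has a solution. Let $(x^k,y^k)$ be generated by Algorithm 3.1 with $H_3=H_2$ and $B=I$. Then $(x^k,y^k)$ converges weakly to $(\hat x,A\hat x)$, where $\hat x$ solves the SFP.*

*Proof* Here $\Gamma=\{(x,Ax):x\in C,\ Ax\in Q\}$ is nonempty, and Theorem 3.1 applies. □

## 5 A numerical example

The term $2ts$ cannot be removed from (15). This is why (10) is derived from the identity (14) and not from the inequality (9).

**Example 5.1** Let $H_1=H_2=H_3=\mathbb R$, $A=B=I$, $C=Q=(-\infty,0]$, $\gamma=\frac32$ and $z^0=(2,2)$. The simultaneous predictor gives $g^0=w^0=(0,0)$, and the first trial stepsize is accepted. Hence $n=d^0=(2,2)$, $\rho_0=1$, and

$$z_{\rm I}^1=(-1,-1),\qquad z_{\rm II}^1=(0,0).$$

For $z^*=(-1,-1)\in\Gamma$, the left side of (15) equals $4$, while $2ts=12$. In this example $z_{\rm I}^1$ is closer to $z^*$ than $z_{\rm II}^1$ is. The comparison of the correctors in [7, Remark 3.5] should therefore be read as a comparison of the upper bounds (9) and (10).

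## 6 Conclusion

For a consistent SEP and $\gamma\in(0,2)$, the four convergence theorems of Dong and Jiang follow from the line-search bound and the three relations (13)–(15). The main simplification is to keep the normal-vector term in the distance formula for the unprojected corrector and use it to bound the effect of the additional projection.
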